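# Eavesdropping is enough: local model reconstruction beyond least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether an adversary who only listens to federated learning can compute a client's *local model*, the model the client would have trained alone. Guarantees for this attack have so far been limited to least squares. For regularized logistic regression with batch size $B$, we show that the worst-case number of rounds needed to reach error $\varepsilon$ is $(1/\varepsilon)^{\Theta(\log B)}$. The upper bound is independent of the dimension and of the dataset size, holds for every bounded sequence of global models, and is attained by an explicit algorithm. The lower bound shows that large batches make the attack harder, contrary to what least squares suggests. We then treat deep tanh networks of any width trained with small learning rates. There the eavesdropper can evaluate the client's loss and gradient at models of its own choice, which earlier local model attacks achieved by forging messages. Both attacks extract their information from the mini-batch noise.

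## 1 Introduction

In federated learning (FL) [1], clients keep their data and exchange model updates. These updates can still expose the data. Gradient inversion attacks recover a batch from its gradient [2], in some cases provably [3] or for batches of more than a hundred samples [4]. Such attacks need a message large enough to encode the batch. A logistic regression update, however, has $d+1$ entries, while a batch has $Bd$ unknown features.

Xu and Neglia [5] proposed a different target: the minimizer of the client's own loss, from which membership and attribute inference attacks can be launched. For full-batch least squares, they recover it from $d+1$ rounds. For other problems they give a heuristic, test it on logistic regression, and leave neural networks for future work. They also conclude that larger batches help the adversary. The attack was developed further in [6, 7]. Diana et al. [7] bound its error for mini-batch least squares, provided that the observed messages are spread in all directions. For neural networks, their adversary either settles for the client's last returned model or becomes active and forges the server's messages. We know of no guarantee for passive local model reconstruction with a non-quadratic loss and an arbitrarily large dataset.

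We provide such guarantees. First, for logistic regression, we reconstruct the local model from $(1/\varepsilon)^{O(\log 2n)}$ rounds, where $n$ is the number of samples behind one message. Second, we show that the order of this exponent is optimal (Sec. 3.1). Third, for deep networks, we simulate gradient queries to the client's loss using only the messages of honest training (Sec. 3.2).

Several ingredients are known. A single-sample gradient reveals its input [8] and its label [9]. Roots of empirical characteristic functions are used to estimate densities from grouped data [10, 11]. Polynomial approximation for upper bounds and moment matching for lower bounds are standard in functional estimation [12, 13]. Our kernel comes from [14], and the estimator of Sec. 3.2 is a relative of Fisher's $k$-statistics [15].

## 2 Motivation

The targeted client $c$ holds a finite dataset $\mathcal D_c$ of samples $z=(x,y)$, with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{0,1\}$. For a model $f(\theta,x)$, let
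$$\ell(\theta,z)=\log(1+e^{f(\theta,x)})-yf(\theta,x),\qquad g(\theta,z)=\nabla_\theta\ell(\theta,z).$$
Write $\mathbb E_z$ for the average over $\mathcal D_c$. The local model $\theta_c^*$ minimizes
$$\mathcal L_c(\theta)=\mathbb E_z\,\ell(\theta,z)+\tfrac\lambda2\|\theta\|^2 .$$

The heuristic of [5] learns the mean update as a function of the global model and then looks for a zero of this function. With heterogeneous clients, the global model need never approach $\theta_c^*$. The learned function is then evaluated where there are no observations.

The *distribution* of the update avoids this problem. In logistic regression, $f(\theta,x)=\theta^T\tilde x$ with $\tilde x=(1,x)$, and
$$g(\theta,z)=a\,\tilde x,\qquad a=\sigma(\theta^T\tilde x)-y, \tag{1}$$
where $\sigma$ is the sigmoid. Dividing $g$ by its first entry gives $\tilde x$, and the sign of that entry gives $y$. So the law of $g(\theta,z)$ at a single $\theta$ determines $\mathcal L_c$ everywhere. Moreover, if $\bar S$ is the average of $n$ independent copies of $g$, then
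$$\mathbb E\,e^{u^T\bar S}=\big(\mathbb E\,e^{u^Tg/n}\big)^n, \tag{2}$$
so averaging can be undone at the level of distributions.

Two obstacles remain. The left side of (2) is expensive to estimate for large $u$, so we see the Laplace transform of $g$ only near the origin. Also, the global model keeps changing, so two messages need never have the same law.

## 3 Local model reconstruction

The client runs local SGD, as in the convergence analysis of FedAvg in [16].

**Algorithm 1** Local update of client $c$ in round $t$

1. Set $\theta_c\leftarrow\theta(t)$, the global model.
2. Repeat $E$ times: draw fresh samples $z_1,\dots,z_B$ uniformly from $\mathcal D_c$ with replacement, and set $\theta_c\leftarrow\theta_c-\eta_t\big(\frac1B\sum_i g(\theta_c,z_i)+\lambda\theta_c\big)$.
3. Return $\theta_c(t)=\theta_c$.

We set $n=EB$ and number the eavesdropped rounds $t=1,\dots,T$. The adversary knows the architecture, $\lambda$, $B$, $E$ and $\eta_t$. It observes $\theta(t)$ and $\theta_c(t)$; as in [5], there is no secure aggregation. It can therefore compute
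$$S_t=\frac{\theta(t)-\theta_c(t)}{E\eta_t}-\lambda\theta(t).$$

Throughout, $C$ and $c_0$ are positive constants that may change from line to line. They depend only on the quantities declared fixed in each theorem, and never on $n$, $\varepsilon$, $|\mathcal D_c|$ or any dimension. Vectors and tensors carry the Euclidean norm.

Let $\bar S_t$ be the average of $g(\theta(t),z)$ over the $n$ samples of round $t$. In both settings below, $g$ is bounded and Lipschitz in $\theta$. If $(E-1)\eta_t\le1$, all gradients of the round are taken within distance $C(E-1)\eta_t$ of $\theta(t)$, so
$$\|S_t-\bar S_t\|\le C(E-1)\eta_t. \tag{3}$$

### 3.1 Optimal model reconstruction for logistic regression

Let $F_t(u)=\mathbb E[e^{u^T\bar S_t}\mid\theta(t)]$. Algo. 2 estimates $F_t$ at one visited model, inverts (2), and runs gradient descent on the resulting estimate of $\nabla\mathcal L_c$. The coefficients $\beta_{ij}$ and frequencies $u_{ij}(\theta)$ come from Lemma 5, and the degree $J$ from Lemma 6. None of them depends on the dataset.

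**Algorithm 2** Reconstruction from the distribution of the updates

1. Form the $T\times T$ matrices $\mathbf K_{st}=\big(1-\theta(s)^T\theta(t)/(4R^2)\big)^{-1}$ and $\mathbf W=\mathbf K(\mathbf K+\sqrt T\,\mathbf I)^{-1}$.
2. Choose $t$ uniformly in $\{1,\dots,T\}$ and define
$$\hat F(u)=\sum_{s=1}^T\mathbf W_{ts}\sum_{j=0}^J\frac{(u^TS_s)^j}{j!},\qquad \hat G(u)=\hat F(u)^{1/n-1}\,\nabla\hat F(u). \tag{4}$$
3. Run projected gradient descent on $\{\|\theta\|\le R\}$ for $O(\log(1/\varepsilon))$ steps, with step size $1/(\lambda+1/2)$ and gradient estimate $\lambda\theta+\sum_{i,j}\beta_{ij}\hat G(u_{ij}(\theta))$.
4. Return the last iterate $\hat\theta_c^*$, or $0$ if a nonpositive value of $\hat F$ was encountered.

**Theorem 1.** *Consider logistic regression, and fix $\lambda>0$ and $R\ge\max(1,\sqrt2/\lambda)$. There is a constant $C$ such that the following holds for $\varepsilon\in(0,1/2]$ and*
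$$T=\big\lceil(1/\varepsilon)^{C\log 2n}\big\rceil .$$
*Let the global models depend arbitrarily on the past, subject to $\|\theta(t)\|\le R$, and let $(E-1)\eta_t\le1/T$. Then, for every dataset, Algo. 2 achieves $\|\hat\theta_c^*-\theta_c^*\|\le\varepsilon$ with probability at least $0.9$. It uses $d\cdot\mathrm{poly}(T)$ operations on real numbers.*

For $E=1$ there is no condition on the learning rate. For $E>1$ and a schedule $\eta_t=O(t^{-\alpha})$ with fixed $\alpha>0$, the condition holds after $O((ET)^{1/\alpha})$ rounds of training, which is again $(1/\varepsilon)^{O(\log 2n)}$.

*Proof.* Since $\|g\|\le\sqrt2$, we have $\|\theta_c^*\|\le\sqrt2/\lambda\le R$. Let $k=\max(1,\lceil\log(4/(\lambda\varepsilon))\rceil)$.

Differentiating (2), with $g=g(\theta(t),z)$, gives
$$G_t(u):=F_t(u)^{1/n-1}\nabla F_t(u)=\mathbb E_z\big[g\,e^{u^Tg/n}\big].$$
Averaging Lemma 5 over $\mathcal D_c$, we obtain for every $\|\theta\|\le R$
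$$\Big\|\nabla\mathcal L_c(\theta)-\lambda\theta-\sum_{i,j}\beta_{ij}G_t(u_{ij}(\theta))\Big\|\le e^{-k}, \tag{5}$$
where $\sum|\beta_{ij}|\le(2n)^{Ck}$ and $\|u_{ij}(\theta)\|\le K\le Ck$.

Let $\delta\le e^{-2K}/2$. By Lemma 6, if $T\ge\delta^{-C}$, then with probability at least $0.9$ both $\hat F-F_t$ and its gradient have norm at most $\delta$ on $\{\|u\|\le K\}$. On this ball, $F_t\ge e^{-2K}$ and $\|\nabla F_t\|\le2e^{2K}$. On $[e^{-2K}/2,\infty)$, the function $s^{1/n-1}$ is bounded by $2e^{2K}$ and is $4e^{4K}$-Lipschitz. Hence
$$\|\hat G(u)-G_t(u)\|\le10e^{6K}\delta .$$
Take $\delta=(2n)^{-C'k}$ with $C'$ large enough. By (5), the gradient estimate of Algo. 2 then has error at most $2e^{-k}\le\lambda\varepsilon/2$, simultaneously for all $\|\theta\|\le R$. The requirement on $T$ becomes $T\ge(2n)^{O(k)}=(1/\varepsilon)^{O(\log2n)}$.

The Hessian of $\mathcal L_c$ lies between $\lambda\mathbf I$ and $(\lambda+\frac12)\mathbf I$. With $h=1/(\lambda+\frac12)$, each step therefore changes the distance $\Delta$ to $\theta_c^*$ into at most $(1-h\lambda)\Delta+h\lambda\varepsilon/2$. After $O(\log(1/\varepsilon))$ steps it is at most $\varepsilon$.

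Computing $\mathbf W$ takes $O(dT^2+T^3)$ operations, and each step takes $O(K^2T(d+J))$. $\square$

The next result shows that the exponent must grow logarithmically with the batch size, even with a single feature.

**Theorem 2.** *Consider logistic regression with $d=1$, $\lambda=1$ and $E=1$, so that $n=B$. There are absolute constants $c_0,\varepsilon_0,n_0>0$ such that the following holds for $n\ge n_0$, $\varepsilon\le\varepsilon_0$ and*
$$T\le(1/\varepsilon)^{c_0\log n}.$$
*In each setting below, every attack has error greater than $\varepsilon$ with probability at least $1/3$ on some dataset $\mathcal D_c$.*

*(a) The server always broadcasts $\theta=0$.*

*(b) We have $\varepsilon\ge\exp(-n^{1/3})$, and the server follows any rule with $\|\theta(t)\|\le n^{-1/4}$, even one chosen by the adversary.*

*(c) We have $\varepsilon\ge\exp(-n^{1/3})$, and the server runs $T$ rounds of FedAvg from $\theta=0$ with learning rates at most $2/3$. There is one other client, of equal weight, holding the samples $(-1/3,1)$ and $(1/3,0)$.*

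*Proof.* We construct two data distributions with distant local models and nearly identical messages.

Let $I$ be binomial with parameters $(k,1/2)$. Let $\nu_+$ and $\nu_-$ be the laws of $\sqrt{I/k}$ times an independent fair sign, conditioned on $I$ being even and odd respectively. For every function $h$,
$$\int h(v^2)\,d(\nu_+-\nu_-)(v)=2^{1-k}\sum_{i=0}^k(-1)^i\binom ki h(i/k). \tag{6}$$
Both laws are symmetric, so by (6) their moments of order less than $2k$ agree.

Define $\mu_\pm$ by drawing a fair label $y$, drawing independently $v\sim(1-\omega)\pi_0+\omega\nu_\pm$, and setting $x=(2y-1)v$. We choose $\omega$ and $\pi_0$ as follows.

- In (a), $\omega=e^{-k}$, and $\pi_0$ is $\mathcal N\big(\frac12,\frac1{8k\log n}\big)$ conditioned on $[0,1]$.
- In (b) and (c), $\omega=1/3$, and $\pi_0$ is the equal mixture of the uniform law on $[-1,1]$ and the point mass at $1$.

By Lemma 7, the minimizers $\theta_\pm$ of the two population losses are at distance at least $e^{-Ck}$. For $\varepsilon_0$ small, we can thus choose $k=\Theta(\log(1/\varepsilon))$ with $16\le k\le\log(1/\varepsilon)$ and $\|\theta_+-\theta_-\|\ge4\varepsilon$. Choose $c_0$ so that $T\le n^{k/8}$.

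Suppose first that the client samples directly from $\mu_\pm$. In (a) and (b), Lemma 8 shows that, given the past, the two laws of a message differ by at most $Cn^{1-k/4}$ in total variation. Coupling round by round, the two transcripts differ by at most $CTn^{1-k/4}\le C/n$.

In (c), the target's mean gradient at $0$ is $(0,-1/6)$ under both distributions, and the other client's is $(0,1/6)$. The global optimum is therefore $0$, and
$$\|\theta(t+1)\|\le(1-\eta_t)\|\theta(t)\|+\eta_t\|\xi_t\|,$$
where $\xi_t$ is the averaged mini-batch noise. By Hoeffding's inequality, $\|\xi_t\|\le n^{-1/4}$ for all $t$, except with probability $CTe^{-c_0\sqrt n}$. This tends to zero as $n$ grows, since $k\le n^{1/3}$. Outside that event, the server coincides with one that projects onto the ball of radius $n^{-1/4}$, to which (b) applies.

In all three settings, the transcripts thus differ by at most $0.1$ for $n\ge n_0$.

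Now let $\mathcal D_c$ consist of $m$ independent draws from $\mu_\pm$. The client samples distinct indices except with probability $(nT)^2/m$, so the law of the transcript changes by at most this amount. By strong convexity,
$$\mathbb E\|\theta_c^*-\theta_\pm\|^2\le\mathbb E\|\nabla\mathcal L_c(\theta_\pm)\|^2\le2/m.$$
Take $m$ large. An attack that succeeds with probability above $2/3$ on every dataset would then, under each $\mu_\pm$, land within $3\varepsilon/2$ of $\theta_\pm$ with probability above $0.6$. These two balls are disjoint, which contradicts the total variation bound of $0.1$. $\square$

Theorems 1 and 2 identify the worst-case round complexity as $(1/\varepsilon)^{\Theta(\log B)}$ for $E=1$ and $B\ge n_0$. Equivalently, the best achievable error after $T$ rounds is $T^{-\Theta(1/\log B)}$ for large $T$. For least squares, the error bound of [7] decays as $T^{-1/2}$ for every batch size. The two cases differ because a quadratic loss is determined by second moments. The logistic loss depends on moments of all orders, and averaging suppresses the higher ones.

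### 3.2 Model reconstruction for neural networks

Consider a network with $D$ hidden layers of arbitrary widths:
$$h_0=x,\qquad h_l=\tanh(W_lh_{l-1}+b_l),\qquad f(\theta,x)=W_{D+1}h_D+b_{D+1}\in\mathbb R .$$
Set $\lambda=0$. Let $\Theta\subset\mathbb R^p$ be the set of parameters for which every $W_l$ has spectral norm at most $R$ and every $\|b_l\|\le R$. On $\Theta$, the gradient $g$ is bounded and Lipschitz, with constants depending only on $D$ and $R$ (Lemma 9).

**Theorem 3.** *Fix $D$, $R\ge1$ and $\gamma>0$. There is a constant $C$ such that the following holds for $\varepsilon\in(0,1/2]$ and*
$$T_0=\big\lceil(2n\log(e/\varepsilon))^{C\log(1/\varepsilon)}\big\rceil .$$
*Suppose that, almost surely, in all eavesdropped rounds:*

1. *the global models and the client's local iterates lie in $\Theta$;*
2. *$\|\nabla_{b_1}\ell(\theta(t),z)\|\ge\gamma$ for every $z\in\mathcal D_c$;*
3. *$\|\theta(t+1)-\theta(t)\|\le1/T_0$ and $(E-1)\eta_t\le1/T_0$.*

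*Then the adversary can do the following.*

*(a) For any $\theta'\in\Theta$, possibly chosen from earlier messages, it can use the next $T_0$ messages to estimate $(\mathcal L_c(\theta'),\nabla\mathcal L_c(\theta'))$ with mean squared error at most $\varepsilon^2$.*

*(b) From $\lceil T_0\,p\log 2p\rceil$ messages, it can find $\hat\theta\in\Theta$ with $\mathcal L_c(\hat\theta)\le\min_\Theta\mathcal L_c+\varepsilon$, with probability at least $0.9$.*

Condition 2 says that no sample has a vanishing first-layer gradient. With one hidden layer it follows, with $\gamma=\gamma(R)$, from $\|W_2\|\ge1/R$, since all pre-activations are bounded. For FedAvg with full participation, iterates in $\Theta$ and $\eta_t=O(t^{-\alpha})$, condition 3 holds after $O((ET_0)^{1/\alpha})$ rounds.

Part (a) lets the eavesdropper run a first-order optimizer on the client's loss, with a number of rounds per query that does not depend on the widths. Part (b) uses exhaustive search and is a statement about information only.

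*Proof.* Let $\psi(z)=(\ell(\theta',z),g(\theta',z))$. Lemma 9 gives an integer $k\le C\log(1/\varepsilon)$ and a polynomial map $P$ of degree at most $k$ such that
$$\|P(g(\theta(t),z))-\psi(z)\|\le\varepsilon/16\quad(z\in\mathcal D_c),\qquad \|P(v)\|\le(C(1+\|v\|))^k\quad(v\in\mathbb C^p). \tag{7}$$

For bounded i.i.d. vectors $g_1,g_2,\dots$, the quantity $\mathbb EP(g_1+\dots+g_N)$ is a polynomial in $N\ge0$ of degree at most $k$. To see this, expand each monomial and group the terms according to which indices coincide. A pattern with $i\le k$ distinct indices occurs $N(N-1)\cdots(N-i+1)$ times.

Interpolating from $N=0,n,\dots,kn$ to $N=1$ gives
$$\mathbb EP(g_1)=\sum_{j=0}^k\alpha_j\,\mathbb EP(g_1+\dots+g_{jn}),\qquad \alpha_j=\prod_{\substack{0\le i\le k\\ i\ne j}}\frac{1/n-i}{j-i}, \tag{8}$$
and $|\alpha_j|\le\binom kj$. From each block of $k$ consecutive messages, relabeled $S_1,\dots,S_k$, the adversary computes
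$$Z=\sum_{j=0}^k\alpha_j\,P\big(n(S_1+\dots+S_j)\big).$$
By (7), $\|Z\|\le A:=(Cnk)^k$.

Suppose that all $kn$ sample gradients of the block were taken at its first global model. They would then be i.i.d. given the past, and by (7) and (8) the conditional mean of $Z$ would be within $\varepsilon/16$ of $\mathbb E_z\psi(z)$.

By (3) and condition 3, this replacement changes each $S_i$ by at most $Ck/T_0$. By (7) and Cauchy's estimate, $P$ is $(Cnk)^k$-Lipschitz on a ball containing all the arguments. The conditional bias of $Z$ is therefore at most
$$\varepsilon/16+(Cnk)^{k+2}/T_0\le\varepsilon/8 .$$

For (a), average $Z$ over $\lfloor T_0/k\rfloor$ blocks. The centered terms are martingale differences, so their average has second moment at most $A^2/\lfloor T_0/k\rfloor\le\varepsilon^2/4$.

For (b), note that $\mathcal L_c$ is $C$-Lipschitz on $\Theta$, which lies in a ball of radius $C\sqrt p$. So $\Theta$ has a net of size $\exp(Cp\log(2p/\varepsilon))$ that contains an $\varepsilon/2$-minimizer. By Azuma's inequality and a union bound, with probability at least $0.9$ the averaged loss estimates are within $\varepsilon/4$ of $\mathcal L_c$ on the whole net. The adversary returns the point with the smallest estimate. $\square$

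## 4 Conclusion

Passive local model reconstruction extends beyond least squares, and it does not require the global model to approach the local one. The fluctuations of the updates determine the client's loss at models that training never visits. For logistic regression, batching protects the client only by slowing the adversary's error decay to $T^{-\Theta(1/\log B)}$.

Our constants grow quickly with the norm bounds and the depth, and we have not tested the attacks experimentally. The lower bound uses large datasets. Two cases remain open: several local steps with a learning rate that is not small, and shuffled passes over the dataset in place of sampling with replacement.

## A Proofs for Section 3 (Local model reconstruction)

The first lemma is the classical method of analytic continuation by a change of variable. We apply it along rays, so that no constant depends on the dimension.

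**Lemma 4.** *Let $0<r\le1$, $\Omega_r=\{\tau\in\mathbb C:\operatorname{dist}(\tau,[0,1])<r\}$ and $U\subset\mathbb R^N$. Let $\Psi$ be a vector-valued map, holomorphic and bounded by $A$ on an open set that contains the complex ball $\{\|v\|\le r\}$ and all points $\tau v$ with $\tau\in\Omega_r$, $v\in U$. Let $\Psi_i$ be its homogeneous Taylor term of degree $i$ at $0$.*

*For each $k\ge1$ there are real weights with $|w_i|\le C2^i$, depending only on $r$ and $k$, such that $P=\sum_{i\le k}w_i\Psi_i$ satisfies*
$$\|P-\Psi\|\le CAe^{-c_0k}\ \text{ on }U,\qquad \|P(v)\|\le A(C(1+\|v\|))^k\ \text{ on }\mathbb C^N .$$
*The constants depend only on $r$.*

*Proof.* Let $\rho=1-e^{-1-2/r}$ and $\varphi(\zeta)=-\frac r2\log(1-\rho\zeta)$. For $|\zeta|<1$ we have $-r/2<\operatorname{Re}\varphi<1+r/2$ and $|\operatorname{Im}\varphi|<\pi r/4$, so $\varphi(\zeta)\in\Omega_r$. Also, $\varphi(0)=0$ and $\varphi(\zeta_0)=1$ for $\zeta_0=(1-e^{-2/r})/\rho<1$.

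For $v\in U$, the Taylor coefficients of $\zeta\mapsto\Psi(\varphi(\zeta)v)$ have norm at most $A$. Truncating this series at degree $k$ and evaluating it at $\zeta_0$ approximates $\Psi(v)$ within $A\zeta_0^{k+1}/(1-\zeta_0)$. The truncation equals $P(v)$ with
$$w_i=\sum_{j\le k}\zeta_0^j\,[\zeta^j]\varphi(\zeta)^i .$$
Since $|\varphi|<2$, we have $|w_i|\le2^i/(1-\zeta_0)$. The growth bound follows from Cauchy's estimate $\|\Psi_i(v)\|\le A(\|v\|/r)^i$. $\square$

We will use two elementary facts with this lemma. First, $|\sigma(s)|\le1$ and $|\sigma(s)-1|\le1$ when $|\operatorname{Im}s|\le\pi/2$. Second, if $0<\kappa\le q\le1$ and $r\le\kappa/2$, then for $\tau\in\Omega_r$,
$$\operatorname{Re}(1-\tau+\tau q)\ge\frac q2,\qquad \frac{\tau q}{1-\tau+\tau q}\in\Omega_{4r/\kappa}. \tag{9}$$
Indeed, the fraction maps $[0,1]$ into itself, and its derivative $q/(1-\tau+\tau q)^2$ has modulus at most $4/\kappa$.

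**Lemma 5.** *Consider logistic regression and fix $R\ge1$. Let $\Lambda=12R$ and $u_{ij}(\theta')=(ie_0+j\theta')/\Lambda$, where $e_0$ is the intercept direction. For each $k\ge1$ there are an integer $1\le K\le Ck$ and reals $(\beta_{ij})_{i+j\le K}$ with $\sum|\beta_{ij}|\le(2n)^{Ck}$ and the following property. For all $\|\theta\|,\|\theta'\|\le R$ and every sample $z$, writing $g=g(\theta,z)$,*
$$\Big\|g(\theta',z)-\sum_{i+j\le K}\beta_{ij}\,g\,e^{u_{ij}(\theta')^Tg/n}\Big\|\le e^{-k}.$$

*Proof.* Let $a=e_0^Tg$ and $b=\theta'^Tg$. By (1), $\sigma(-\sqrt2R)\le|a|\le1$, and $b=as$ with $s=\theta'^T\tilde x$, so $|s|\le\sqrt2R$. Set $v=(ab,\,a,\,a^2-1)$ and
$$\Psi(v)=\Big(\sigma\Big(\frac{v_1}{1+v_3}\Big)-\frac12+\frac{v_2}{2\sqrt{1+v_3}}\Big)\frac{v_2}{1+v_3}.$$
Since $y=(1-a/|a|)/2$, we have $g(\theta',z)=\Psi(v)\,g$.

Apply (9) with $q=a^2$. For a small $r=r(R)$ and $\tau\in\Omega_r$, the denominators of $\Psi(\tau v)$ stay away from zero, and the argument of $\sigma$ has imaginary part less than $\pi/2$ in modulus. The same is true on the ball of radius $r$. Lemma 4, with degree $Ck$, therefore gives a real polynomial $P(a,b)$ within $e^{-k}/4$ of $\Psi(v)$, and $|P(a,b)|\le(C(1+|a|+|b|))^{Ck}$ on $\mathbb C^2$.

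Put $t_1=e^{a/(\Lambda n)}-1$ and $t_2=e^{b/(\Lambda n)}-1$. Both have modulus at most $1/(4n)$. The function
$$(t_1,t_2)\mapsto P\big(\Lambda n\log(1+t_1),\ \Lambda n\log(1+t_2)\big)$$
is holomorphic and bounded by $M=(2n)^{Ck}$ on the bidisc of radius $1/2$. At our point, its homogeneous term of degree $j$ is therefore at most $M(2n)^{-j}$. Truncating at a suitable degree $K\le Ck$ costs at most $e^{-k}/4$.

Let $\beta_{ij}$ be the coefficients of the truncation in the basis $(1+t_1)^i(1+t_2)^j=e^{u_{ij}(\theta')^Tg/n}$. Cauchy's estimate and the binomial theorem give $\sum|\beta_{ij}|\le(K+1)^24^KM$. Multiplying by $g$, whose norm is at most $\sqrt2$, proves the claim. The $\beta_{ij}$ can be computed in $\mathrm{poly}(k)$ operations on truncated power series. $\square$

**Lemma 6.** *Assume the bounds on $\theta(t)$ and $\eta_t$ of Theorem 1. Let $K\ge1$ and $0<\delta\le e^{-K}$. There is $J=O(\log(1/\delta))$ such that, if $T\ge\delta^{-C}$, the function $\hat F$ in (4) satisfies, with probability at least $0.9$,*
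$$|\hat F(u)-F_t(u)|\le\delta,\qquad\|\nabla\hat F(u)-\nabla F_t(u)\|\le\delta\qquad\text{for all }\|u\|\le K.$$

*Proof.* Let $M_j(\theta)$ be the mean of $\bar S^{\otimes j}$ when the global model is $\theta$, and let $\hat M_j=\sum_s\mathbf W_{ts}S_s^{\otimes j}$. Then
$$F_t(u)=\sum_{j\ge0}\frac{\langle M_j(\theta(t)),u^{\otimes j}\rangle}{j!},\qquad\|M_j\|\le2^{j/2}.$$
Since $K\le\log(1/\delta)$, we can choose $J=O(\log(1/\delta))$ so that the terms with $j>J$ contribute at most $\delta/2$ to $F_t$ and to its gradient. It then suffices to show that $\|\hat M_j-M_j(\theta(t))\|\le\delta^2/2$ for all $j\le J$.

Let $\delta_1=\delta^2/(80(J+1))$. By Markov's inequality and a union bound, it is enough that each of these errors has expectation at most $4\delta_1$. Fix $j\le J$.

*Approximation.* The tensor $M_j(\theta)$ is a convex combination, with weights independent of $\theta$, of tensors
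$$\Psi(\theta)\,\tilde x_1\otimes\dots\otimes\tilde x_j,\qquad\Psi(\theta)=\prod_{l=1}^j\big(\sigma(\theta^T\tilde x_l)-y_l\big).$$
Lemma 4 applies to $\Psi$ on the ball of radius $R$, with $r=1/R$ and $A=1$. The Taylor series of $\sigma(s)-y$ is majorized by that of $(1+\tan(s/2))/2$, whose value at $s=\sqrt2$ is less than $1$. Hence $\Psi_i(\theta)=\langle A_i,\theta^{\otimes i}\rangle$ with $\|A_i\|\le1$.

The kernel of Algo. 2 has the feature map $\Phi(\theta)=\bigoplus_{i\ge0}(\theta/2R)^{\otimes i}$, with $\|\Phi(\theta)\|^2\le4/3$. Lemma 4, with degree $O(\log(1/\delta))$, now gives a deterministic linear map $\mathbf A$ such that
$$\|M_j(\theta)-\mathbf A\Phi(\theta)\|\le\delta_1\ \text{ for }\|\theta\|\le R,\qquad\|\mathbf A\|_F\le\delta^{-C},$$
where $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

*Regression.* Write
$$S_s^{\otimes j}=\mathbf A\Phi(\theta(s))+\Delta_s+\xi_s,\qquad \xi_s=\bar S_s^{\otimes j}-M_j(\theta(s)).$$
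By (3), $\|\Delta_s\|\le\delta_1+CJ2^J/T\le2\delta_1$. Let $\mathbf Y,\mathbf X,\boldsymbol\Delta,\boldsymbol\Xi$ have rows $S_s^{\otimes j},\Phi(\theta(s)),\Delta_s,\xi_s$ respectively. Since $\mathbf K=\mathbf X\mathbf X^T$,
$$\mathbf W\mathbf Y-\mathbf X\mathbf A^T=(\mathbf W-\mathbf I)\mathbf X\mathbf A^T+\mathbf W\boldsymbol\Delta+\mathbf X(\mathbf X^T\mathbf X+\sqrt T\,\mathbf I)^{-1}\mathbf X^T\boldsymbol\Xi .$$
The singular value decomposition of $\mathbf X$ gives the operator norm bounds
$$\|(\mathbf W-\mathbf I)\mathbf X\|\le\tfrac12T^{1/4},\qquad\|\mathbf W\|\le1,\qquad\|\mathbf X(\mathbf X^T\mathbf X+\sqrt T\,\mathbf I)^{-1}\|\le\tfrac12T^{-1/4}.$$
The sum $\mathbf X^T\boldsymbol\Xi=\sum_s\Phi(\theta(s))\otimes\xi_s$ consists of martingale differences, so $\mathbb E\|\mathbf X^T\boldsymbol\Xi\|_F^2\le2^{J+1}T$. As the row $t$ is uniform,
$$\mathbb E\|\hat M_j-M_j(\theta(t))\|\le3\delta_1+\big(\|\mathbf A\|_F+2^{(J+1)/2}\big)T^{-1/4}.$$
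This is at most $4\delta_1$ once $T$ is a sufficiently large power of $1/\delta$. $\square$

**Lemma 7.** *For $k\ge1$ and either choice of $(\omega,\pi_0)$ in the proof of Theorem 2, $\|\theta_+-\theta_-\|\ge e^{-Ck}$.*

*Proof.* Both distributions are invariant under $(x,y)\mapsto(-x,1-y)$, so $\theta_\pm=(0,w_\pm)$. The slope solves
$$Q_\pm(w):=w+\mathbb E_\pm\big[\tfrac v2\tanh\tfrac{wv}2\big]=\tfrac12\mathbb Ev .$$
The right side is the same for both signs and lies in $[1/8,1/2]$. Since $Q_\pm(0)=0$ and $1\le Q_\pm'\le5/4$, we have $w_\pm\in[1/10,1/2]$.

For $w$ in this interval, the partial fraction expansion of $\tanh$ gives
$$\frac v2\tanh\frac{wv}2=\frac2w\sum_{j\ge0}\Big(1-\frac{A_j}{v^2+A_j}\Big),\qquad A_j=\frac{(2j+1)^2\pi^2}{w^2}.$$
For every $A>0$,
$$\sum_{i=0}^k\frac{(-1)^i\binom ki}{A+i/k}=\frac{k!\,k^{-k}}{\prod_{i=0}^k(A+i/k)}\ge\frac{e^{-k}}{(A+1)^{k+1}} .$$
By (6), all indices $j$ contribute to $Q_+(w)-Q_-(w)$ with the same sign. The term $j=0$ alone has modulus at least $\omega e^{-Ck}$, and $\omega\ge\min(e^{-k},1/3)$. Finally, $|w_+-w_-|\ge\frac45|Q_+(w_+)-Q_-(w_+)|$. $\square$

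**Lemma 8.** *Let $k\ge16$ and $n\ge n_0$. The laws of one message under $\mu_+$ and $\mu_-$ differ by at most $Cn^{1-k/4}$ in total variation in each of these cases:*

*(a) the distributions are those of Theorem 2(a), and $\theta=0$;*

*(b) the distributions are those of Theorem 2(b), $k\le n^{1/3}$ and $\|\theta\|\le n^{-1/4}$.*

*Proof.* Change the laws of the $n$ samples from $\mu_+$ to $\mu_-$ one at a time. It suffices to bound each change by $Cn^{-k/4}$. We may reveal all labels and condition on the changed sample coming from the component $\nu_\pm$. Let $\chi$ be a test function with values in $[0,1]$.

*(a)* The message is a function of the labels and of $\sum_iv_i$. At least $n/3$ of the other samples come from $\pi_0$, except with probability $2^ne^{-kn/2}\le n^{-k}$. Replacing them by untruncated Gaussians costs at most $2n^{1-k}$ under each hypothesis. Their sum is then Gaussian with variance $V\ge n/(24k\log n)$.

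Let $H(v)$ be the expectation of $\chi$ when the changed sample has value $v$. The $k$-th derivative of the Gaussian density has $L^1$ norm at most $\sqrt{k!}\,V^{-k/2}$. So on $[-1,1]$, the function $H$ is within
$$\frac{V^{-k/2}}{\sqrt{k!}}\le\Big(\frac{24e\log n}n\Big)^{k/2}\le n^{-k/4}$$
of its Taylor polynomial of degree $k-1$. This polynomial has the same mean under $\nu_+$ and $\nu_-$.

*(b)* Write $\theta=(b,w)$ and $r=n^{-1/4}$, and define
$$\Gamma_y(x)=\Big(\frac{x}{\sigma'(b)}\int_0^1\sigma'(b+swx)\,ds,\ \ 2x\big(y-\sigma(b+wx)\big)\Big).$$
The message is a function of the labels and of $\sum_i\Gamma_{y_i}(x_i)$. The map $\Gamma_y$ is holomorphic for $|x|\le1/r$, with $\|\Gamma_y(x)\|_1\le C|x|$. As $r\to0$, it converges to $(x,(2y-1)x)$ in $C^1([-1,1])$.

Group the other samples into pairs. With probability $1/36$, a pair has labels $(1,0)$ and both features come from the uniform component. Its contribution $\Gamma_1(x)+\Gamma_0(x')$ is then $C^1$-close to $(x+x',x-x')$, whose density is $1/8$ on $\{|p_1|+|p_2|<2\}$. For large $n$, the contribution therefore has density at least $1/16$ on the square $[-\frac12,\frac12]^2$.

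We can thus mark each pair independently with probability $1/576$, in such a way that a marked pair contributes a uniform point of this square. Except with probability $e^{-c_0n}\le r^k$, at least $c_0n$ pairs are marked.

Condition on the labels, the marks and the contributions of the other unmarked samples. Let $H(p)$ be the expectation of $\chi$ when the changed sample contributes $p\in\mathbb R^2$. In each coordinate, split the marked contributions into $k$ blocks of at least $c_0n/k$ terms. The density of a block sum is unimodal and bounded by $C\sqrt{k/n}$, so its derivative has $L^1$ norm at most $C\sqrt{k/n}\le r$. Placing each derivative on a different block gives
$$|\partial^\alpha H|\le r^{|\alpha|}\qquad\text{for }|\alpha|\le k.$$

Let $H_k$ be the Taylor polynomial of $H$ at $0$ of degree $k-1$. For $x\in[-1,1]$,
$$|H(\Gamma_y(x))-H_k(\Gamma_y(x))|\le(Cr)^k/k!\le Cr^k .$$
On the disc $|x|\le1/r$, the function $H_k\circ\Gamma_y$ is holomorphic and bounded by $\exp(r\|\Gamma_y(x)\|_1)\le C$. By Cauchy's estimate, it is within $Cr^k$ of a polynomial of degree less than $k$ on $[-1,1]$. By symmetry of $\nu_\pm$, the feature $x$ has law $\nu_\pm$ for either label, so this polynomial has the same mean under both hypotheses. $\square$

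**Lemma 9.** *For the networks of Sec. 3.2, $g(\theta,z)$ is bounded by $C$ and $C$-Lipschitz on $\Theta$. Moreover, for $\varepsilon\in(0,1/2]$ there is an integer $k\le C\log(1/\varepsilon)$ with the following property. For every $\theta'\in\Theta$ there is a polynomial map $P$ of degree at most $k$, with $\|P(v)\|\le(C(1+\|v\|))^k$ on $\mathbb C^p$, such that*
$$\big\|P(g(\theta,z))-\big(\ell(\theta',z),g(\theta',z)\big)\big\|\le\varepsilon/16$$
*whenever $\theta\in\Theta$ and $\|\nabla_{b_1}\ell(\theta,z)\|\ge\gamma$.*

*Proof.* Backpropagation gives $\nabla_{b_l}\ell=\delta_l$ and $\nabla_{W_l}\ell=\delta_lh_{l-1}^T$, where
$$\delta_{D+1}=\sigma(f)-y,\qquad\delta_l=\operatorname{diag}\big(\tanh'(W_lh_{l-1}+b_l)\big)W_{l+1}^T\delta_{l+1}.$$
We have $|\tanh s|\le|s|$, and $\tanh'$ and $\tanh''$ are bounded. Spectral and maximum norms are at most Euclidean norms. Induction over the layers therefore shows that all $h_l$ and $\delta_l$ are bounded and Lipschitz in $\theta$, with constants depending only on $D$ and $R$. This proves the first claim.

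On the strip $|\operatorname{Im}s|\le\pi/4$ we have $|\tanh's|\le2$. Hence $|\tanh s|\le2|s|$ and $|\operatorname{Im}\tanh s|\le2|\operatorname{Im}s|$. For complex inputs, the norm of the imaginary part thus grows by a factor of at most $2R$ per layer. It follows that, for $y\in\{0,1\}$, the map
$$\psi_y(x)=\big(\ell(\theta',(x,y)),\,g(\theta',(x,y))\big)$$
is holomorphic and bounded by $C$ on $\{\|\operatorname{Re}x\|<2,\ \|\operatorname{Im}x\|<(2R)^{-D-1}\}$.

Let $C_1$ bound $\|\delta_1\|$ on $\Theta$. From $g=g(\theta,z)$, read off $q=\delta_1/C_1$, $Q=\nabla_{W_1}\ell/C_1=qx^T$ and $a=\delta_{D+1}$. Both $\|q\|^2$ and $a^2$ lie in $[\kappa,1]$ for a constant $\kappa>0$, the first by assumption and the second because $f$ is bounded. Define the quadratic map
$$v(g)=\big(Q^Tq,\ q^Tq-1,\ a,\ a^2-1\big)$$
and set
$$X(v)=\frac{v_1}{1+v_2},\qquad Y(v)=\frac12-\frac{v_3}{2\sqrt{1+v_4}},\qquad\Psi=(1-Y)\,\psi_0(X)+Y\,\psi_1(X).$$
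Then $X(v(g))=x$ and $Y(v(g))=y$, so $\Psi(v(g))=\psi_y(x)$.

By (9), for $\tau\in\Omega_r$ the point $X(\tau v(g))$ is $x$ multiplied by a scalar in $\Omega_{4r/\kappa}$, and $Y(\tau v(g))$ is bounded. For a sufficiently small constant $r$, the map $\Psi$ is thus holomorphic and bounded near all these points and near the ball of radius $r$. Apply Lemma 4 with degree $O(\log(1/\varepsilon))$, and compose the resulting polynomial with $v(g)$. $\square$
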